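# On the best uniform global error bound of the D-gap function for stochastic vector variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the D-gap function of the expected value formulation of a stochastic vector variational inequality. For continuous mean mappings, we determine exactly which constants give a global error bound that is uniform over all closed convex feasible sets and all constant shifts of the data. Such a bound exists if and only if each mean mapping is strongly monotone and satisfies a uniform acute-angle condition; Lipschitz continuity is not needed. For locally Lipschitz mean mappings, the bound is equivalent to a uniform Polyak–Łojasiewicz inequality, with no loss in the constant. For strongly monotone Lipschitz mean mappings, we give a closed-form constant that is strictly smaller than that of Dong–Tang–Qiu and is attained in every dimension $n\ge2$. We also find the optimal constant for Lipschitz mappings that are strongly monotone only on the feasible set. Finally, under a finite variance assumption, we extend the uniform bound to the unconstrained expected residual objective.

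**Keywords:** Stochastic vector variational inequality; D-gap function; Error bound; Best constant; Polyak–Łojasiewicz inequality

## 1 Introduction

Vector variational inequalities go back to Giannessi [8] and express first-order conditions in vector optimization [12]. When the data are uncertain, one is led to the following model. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\xi$ be a random vector, and let $F_j(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ for $j=1,\dots,m$. The stochastic vector variational inequality (SVVI) asks for $x^*\in K$ such that, almost surely,

$$\big((y-x^*)^\top F_1(x^*,\xi),\dots,(y-x^*)^\top F_m(x^*,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K.$$

Such a point need not exist. The expected value (EV) formulation, in the spirit of Gürkan–Özge–Robinson [9], uses the mean mappings $f_j(x):=\mathbb E[F_j(x,\xi)]$ and asks for $x^*\in K$ with

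$$\big((y-x^*)^\top f_1(x^*),\dots,(y-x^*)^\top f_m(x^*)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K.\tag{1}$$

We denote its solution set by $S$. For $m=1$, problem (1) is a classical variational inequality (VI). A second approach minimizes an expected residual. For the SVVI it was developed by Zhao et al. [20], and in an unconstrained form (UERM) by Dong–Tang–Qiu [5].

The D-gap function and its error bound for strongly monotone Lipschitz VIs are due to Peng [15] and Yamashita–Taji–Fukushima [18]. Huang–Ng [10] showed that strong monotonicity alone does not suffice, while Pham–Bui [16] obtained an error bound without Lipschitz continuity in dimension one. Li–Ng [13] and Li–Meng–Yang [14] treated nonsmooth, nonmonotone problems; the latter proved Kurdyka–Łojasiewicz inequalities and error bounds under a directional condition on the Jacobian. Error bounds for vector problems were studied by Charitha–Dutta [2].

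For problem (1), Dong–Tang–Qiu [5, Theorem 5] considered the D-gap function $g_{\alpha\beta}(x,\lambda)$ with parameters $0<\alpha<\beta$ and weight vector $\lambda$. Their assumptions make each $f_j$ Lipschitz with constant $L$ and strongly monotone with a modulus $\mu$ (written $\nu\mu$ there). Their estimate is

$$\operatorname{dist}(x,S)\le\frac{L+\beta}{\mu}\sqrt{\frac{2}{\beta-\alpha}}\sqrt{g_{\alpha\beta}(x,\lambda)}.\tag{2}$$

The constant in (2) does not involve $K$ and is unchanged when constant vectors are added to the $f_j$. We call a bound with these two properties *uniform*. To our knowledge, neither the mappings admitting a uniform bound nor the best constant have been determined, even for $m=1$. We prove the following.

1. For continuous $f_j$, we give a necessary and sufficient condition for a uniform bound with any prescribed constant. For locally Lipschitz $f_j$, it is equivalent to a Jacobian condition and to a uniform Polyak–Łojasiewicz (PL) inequality. This is our main result (Theorem 2 and Corollary 1).
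2. If the $f_j$ are $\mu$-strongly monotone and $L$-Lipschitz on a convex set containing $K$ and $x$, then $(L+\beta)/\mu$ in (2) can be replaced by the strictly smaller number $s(\mu,L)^{-1/2}$. Here $N:=L^2+\alpha\beta$ and
$$s(\mu,L):=\begin{cases}\dfrac{2\mu^2}{N+\sqrt{N^2-4\alpha\beta\mu^2}},&N\ge\mu(\alpha+\beta),\\[3mm]\dfrac{2\beta\mu-N}{\beta(\beta-\alpha)},&N<\mu(\alpha+\beta).\end{cases}\tag{3}$$
For $n\ge2$ this is optimal for all values of the parameters (Corollary 2). The same constant holds for $L$-Lipschitz mappings in the nonmonotone class of [14] (Theorem 1).
3. If the $f_j$ are Lipschitz on $\mathbb R^n$ but strongly monotone only on $K$, then (2) can fail outside $K$. We find the optimal constant in this case too (Theorem 3).
4. Under the condition of Theorem 2 and finite variances, the UERM objective also bounds the distance to $S$, with sharp coefficients (Theorem 4).

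Section 2 fixes notation and quotes known facts. Section 3 proves sharp estimates for the value and the gradient of the D-gap function. Sections 4 and 5 apply them to the EV and UERM formulations, and Sect. 6 concludes.

## 2 Preliminaries

Fix $0<\alpha<\beta$ and put $\Delta:=\beta-\alpha$. We use the Euclidean norm and the induced operator norm, and we set $\operatorname{dist}(x,\emptyset)=+\infty$. Feasible sets are always nonempty, closed and convex. For $x,p\in\mathbb R^n$ and $\gamma>0$, let

$$\ell_\gamma(z):=p^\top(x-z)-\frac\gamma2\|x-z\|^2,\qquad G_K(x,p):=\max_K\ell_\alpha-\max_K\ell_\beta .$$

The maximizer of $\ell_\gamma$ on $K$ is $H_\gamma:=\operatorname{Proj}_K(x-p/\gamma)$. It is the unique $z\in K$ such that

$$\big(p-\gamma(x-z)\big)^\top(z'-z)\ge0,\quad\forall z'\in K.\tag{4}$$

We write

$$r_\gamma:=x-H_\gamma,\qquad w:=r_\alpha-r_\beta,\qquad u:=\beta r_\beta-\alpha r_\alpha .\tag{5}$$

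Let $\Lambda$ be the unit simplex in $\mathbb R^m$. For $\lambda\in\Lambda$, put $f_\lambda:=\sum_j\lambda_jf_j$ and $F_\lambda:=\sum_j\lambda_jF_j$. The D-gap function and the UERM objective of [5] are

$$g_{\alpha\beta}(x,\lambda):=G_K(x,f_\lambda(x)),\qquad\theta(x,\lambda):=\mathbb E\big[G_K(x,F_\lambda(x,\xi))\big].$$

Let $S_\lambda$ be the solution set of $\mathrm{VI}(K,f_\lambda)$, that is, the set of $x^*\in K$ with $f_\lambda(x^*)^\top(y-x^*)\ge0$ for all $y\in K$. Clearly $S_\lambda\subseteq S$. For $q=(q_1,\dots,q_m)\in(\mathbb R^n)^m$, the symbols $g^{K,q}_{\alpha\beta}$ and $S(K,q)$ refer to the problem with feasible set $K$ and mappings $f_j+q_j$.

Assumption (A1) below is in force throughout. The other two are used only where stated.

- **(A1)** Each $F_j(x,\cdot)$ is integrable, and each $f_j$ is continuous on $\mathbb R^n$.
- **(A2)** Each $f_j$ is locally Lipschitz on $\mathbb R^n$.
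- **(A3)** Each $F_j(x,\cdot)$ is square integrable.

A mapping $f$ is *$\mu$-strongly monotone* on $X$, where $\mu>0$, if $(f(x)-f(y))^\top(x-y)\ge\mu\|x-y\|^2$ for all $x,y\in X$. For locally Lipschitz $f$, we write $Jf(x)$ for the Jacobian where it exists. Clarke's generalized Jacobian $\partial f(x)$ is the convex hull of all limits of $Jf(x_i)$ with $x_i\to x$. For real functions, $\partial$ denotes the Clarke subdifferential.

**Lemma 1** ([7, Theorem 2.3.3]). *A VI whose mapping is continuous and strongly monotone on its feasible set has exactly one solution.*

**Lemma 2** (see [14, Lemma 3.1]). *In the notation (5), $u^\top w\ge0$ and*

$$\frac\Delta2\|r_\beta\|^2\le G_K(x,p)\le\frac\Delta2\|r_\alpha\|^2-\frac\beta2\|w\|^2 .$$

*Moreover, $g_{\alpha\beta}(x,\lambda)=0$ if and only if $x\in S_\lambda$.*

**Lemma 3** ([4, Proposition 2.6.5], [14, Corollary 3.2]). *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz.*

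(i) *For all $x,y$, one has $f(x)-f(y)=A(x-y)$ for some $A$ in the convex hull of $\bigcup_{z\in[x,y]}\partial f(z)$.*

(ii) *The function $g(x)=G_K(x,f(x))$ is locally Lipschitz and $\partial g(x)=\{u+A^\top w:A\in\partial f(x)\}$, where $u,w$ are computed with $p=f(x)$.*

## 3 Properties of the D-gap function

We first compute the smallest value that the D-gap function can take over all feasible sets. Solving such a worst-case problem exactly is in the spirit of Drori–Teboulle [6]. For $d,v\in\mathbb R^n$, put

$$\Psi(d,v):=\sup_{k\ge\beta}\left\{\|d\|^2-\frac{\|v-kd\|^2}{k^2-\alpha\beta}\right\}.$$

The expression in braces tends to $0$ as $k\to\infty$. Hence $0\le\Psi(d,v)\le\|d\|^2$, and the supremum is attained whenever it is positive.

**Lemma 4.** *Let $x,y,v\in\mathbb R^n$ and $d=x-y$.*

(i) *If $y\in K$ and $(p^*)^\top(z-y)\ge0$ for all $z\in K$, then $G_K(x,p^*+v)\ge\frac\Delta2\Psi(d,v)$.*

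(ii) *There is $z\in\mathbb R^n$ such that $G_K(x,v)=\frac\Delta2\Psi(d,v)$ for $K=\operatorname{conv}\{x,y,z\}$.*

*Proof.* For $z\in\mathbb R^n$ and $t\in[0,1]$, put $r=x-z$ and $z_t=z+t(y-z)$. Then

$$\ell_\alpha(z_t)-\ell_\beta(z)=t\,p^\top(z-y)-\frac\alpha2\|r+t(z-y)\|^2+\frac\beta2\|r\|^2.\tag{6}$$

For $p=p^*+v$, the right side equals $\Phi(t,r)+t(p^*)^\top(z-y)$, where

$$\Phi(t,r):=t\,v^\top(d-r)-\frac\alpha2\|td+(1-t)r\|^2+\frac\beta2\|r\|^2 .$$

With $B:=\beta-\alpha(1-t)^2>0$, expansion gives

$$\Phi(t,r)=t\,v^\top d-\frac{\alpha t^2}2\|d\|^2-t\,r^\top\big(v+\alpha(1-t)d\big)+\frac B2\|r\|^2 .$$

The minimum over $r$ is attained at $r(t)=t(v+\alpha(1-t)d)/B$ and equals

$$\psi(t):=\frac{2t(\Delta+\alpha t)\,v^\top d-t^2\big(\|v\|^2+\alpha\beta\|d\|^2\big)}{2B}.$$

The substitution $t=\Delta/(k-\alpha)$ maps $[\beta,\infty)$ onto $(0,1]$. It gives $\Delta+\alpha t=tk$ and $\Delta B=t^2(k^2-\alpha\beta)$, so

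$$\psi(t)=\frac\Delta2\left(\|d\|^2-\frac{\|v-kd\|^2}{k^2-\alpha\beta}\right).$$

By continuity, $\max_{[0,1]}\psi=\frac\Delta2\Psi(d,v)$.

(i) Take $z=H_\beta$. For every $t\in[0,1]$ we have $z_t\in K$, and (6) yields $G_K(x,p^*+v)\ge\Phi(t,r)\ge\psi(t)$.

(ii) Let $p^*=0$, let $t$ maximize $\psi$ on $[0,1]$, and take $r=r(t)$ and $z=x-r$. Put

$$\rho:=x-z_t=r+t(d-r),\qquad b:=v-\alpha\rho,\qquad a:=b^\top(d-r).$$

Since $\nabla_r\Phi(t,r)=0$, we have $\psi'(t)=\partial_t\Phi(t,r)=a$. The maximality of $t$ therefore gives

$$b^\top(z-z_t)=ta\ge0,\qquad b^\top(y-z_t)=-(1-t)a\ge0 .$$

The equation $\nabla_r\Phi(t,r)=0$ reads $\beta r=tb+\alpha\rho$, or equivalently $\Delta\rho=tb+\beta t(d-r)$. Hence

$$\Delta\,b^\top(x-z_t)=t\|b\|^2+\beta ta\ge0 .$$

By (4), these three inequalities show that $z_t$ maximizes $\ell_\alpha$ on $K=\operatorname{conv}\{x,y,z\}$. Thus

$$G_K(x,v)\le\ell_\alpha(z_t)-\ell_\beta(z)=\psi(t)=\frac\Delta2\Psi(d,v).$$

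The reverse inequality is (i). □

Lemma 4 suggests the following notion.

**Definition 1.** For $s\in(0,1]$ and $k\ge\beta$, let $R_s(k):=\sqrt{(1-s)(k^2-\alpha\beta)}$. A pair $(d,v)$ is *$s$-admissible* if

$$\|v-kd\|\le R_s(k)\|d\|\quad\text{for some }k\ge\beta.$$

After squaring, this inequality becomes

$$\|v\|^2+\big(sk^2+(1-s)\alpha\beta\big)\|d\|^2\le2k\,v^\top d.\tag{7}$$

For $d\ne0$, admissibility means $\Psi(d,v)\ge s\|d\|^2$. It is preserved by scaling the pair and by decreasing $s$. For the increments of a mapping, it says that the scaled relative graph of Ryu–Hannah–Yin [17] lies in a certain union of discs.

**Lemma 5.** *Let $s\in(0,1]$.*

(i) *For fixed $d$, the set of $v$ such that $(d,v)$ is $s$-admissible is convex. A limit $(d,v)$ of $s$-admissible pairs is $s$-admissible if $d\neq0$.*

(ii) *Every $s$-admissible pair satisfies $v^\top d\ge\sqrt{s\alpha\beta}\,\|d\|^2$ and $v^\top d\ge\sqrt s\,\|v\|\|d\|$.*

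(iii) *Let $0<\mu\le L$. If $v^\top d\ge\mu\|d\|^2$ and $\|v\|\le L\|d\|$, then $(d,v)$ is $s(\mu,L)$-admissible. If both are equalities, then $\Psi(d,v)=s(\mu,L)\|d\|^2$. Moreover,*

$$\min\left\{\frac{\mu^2}{L^2+\alpha\beta},\frac\mu\beta\right\}\le s(\mu,L)\le1.\tag{8}$$

*Proof.* (i) Convexity follows from the triangle inequality and the concavity of $R_s$. Admissibility implies $k(1-\sqrt{1-s})\|d\|\le\|v\|$. So the numbers $k$ stay bounded along the convergent sequence, and we may pass to a subsequence.

(ii) By the Cauchy–Schwarz inequality in $\mathbb R^2$, $\sqrt{s\alpha\beta}+R_s(k)\le k$. Hence

$$v^\top d\ge(k-R_s(k))\|d\|^2\ge\sqrt{s\alpha\beta}\,\|d\|^2.$$

The second claim holds because the left side of (7) is at least $2\sqrt s\,k\|v\|\|d\|$.

(iii) We may assume $\|d\|=1$. Then

$$1-\frac{\|v-kd\|^2}{k^2-\alpha\beta}\ge\varphi(k):=\frac{2k\mu-N}{k^2-\alpha\beta},$$

with equality when both hypotheses are equalities. Since $\mu\le L$, we have $\varphi\le1$.

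The derivative $\varphi'$ has the sign of $-(\mu k^2-Nk+\mu\alpha\beta)$. The roots of this quadratic are

$$k_\pm=\frac{N\pm\sqrt{N^2-4\alpha\beta\mu^2}}{2\mu},$$

and $k_-\le\sqrt{\alpha\beta}<\beta$. So the maximum of $\varphi$ on $[\beta,\infty)$ is attained at $\max\{\beta,k_+\}$.

Now $k_+\ge\beta$ exactly when $N\ge\mu(\alpha+\beta)$, and then the maximum is $\mu/k_+\ge\mu^2/N$. Otherwise it is $\varphi(\beta)>\mu/\beta$. These are the two values in (3). □

The gradient of the D-gap function involves the transposed Jacobian. To pass to it we use the following variant of Yuan's lemma [19].

**Lemma 6.** *For an $n\times n$ matrix $A$, all pairs $(d,Ad)$ are $s$-admissible if and only if $\|A-kI\|\le R_s(k)$ for some $k\ge\beta$. The set $\mathcal M_s$ of such matrices is closed, convex and invariant under transposition.*

*Proof.* Sufficiency is clear. For necessity, define for unit vectors $d$

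$$Q(k,d):=\|Ad-kd\|^2-R_s(k)^2=sk^2-2k\,d^\top Ad+\|Ad\|^2+(1-s)\alpha\beta .$$

The function $h(k):=\max_dQ(k,d)$ is continuous and tends to $+\infty$, so it has a minimizer $k_0$ on $[\beta,\infty)$.

The maximizers of $Q(k_0,\cdot)$ form the unit sphere of an eigenspace of $(A-k_0I)^\top(A-k_0I)$. On this sphere, $\partial_kQ(k_0,d)=2(sk_0-d^\top Ad)$ is continuous and even in $d$. Its range is therefore an interval $[a_-,a_+]$. By Danskin's formula for the derivative of a maximum, $a_-$ and $a_+$ are the left and right derivatives of $h$ at $k_0$. Thus $a_+\ge0$, and $a_-\le0$ if $k_0>\beta$.

We can hence choose a maximizer $d$ with $\partial_kQ(k_0,d)(k-k_0)\ge0$ for all $k\ge\beta$. By convexity in $k$, $Q(k,d)\ge h(k_0)$ for all such $k$. Since $(d,Ad)$ is admissible, $h(k_0)\le0$, as required.

Closedness and convexity follow from Lemma 5(i). Invariance follows from $\|A^\top-kI\|=\|A-kI\|$. □

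**Lemma 7.** *In the notation (5), if $(w,v)$ is $s$-admissible, then $\|u+v\|^2\ge2\Delta s\,G_K(x,p)$.*

*Proof.* Write $G=G_K(x,p)$, and let $k\ge\beta$ be as in Definition 1. From $\Delta r_\alpha=u+\beta w$ and Lemma 2,

$$2\Delta G\le\|u\|^2+2\beta u^\top w+\alpha\beta\|w\|^2\le\|u+kw\|^2-(k^2-\alpha\beta)\|w\|^2,$$

where the second inequality uses $u^\top w\ge0$. The Cauchy–Schwarz inequality in $\mathbb R^2$ and the triangle inequality now give

$$\sqrt{2\Delta sG}+R_s(k)\|w\|\le\|u+kw\|\le\|u+v\|+R_s(k)\|w\|.\qquad\square$$

The next step is a standard slope argument (see Azé–Corvellec [1]). We include it to track the constant.

**Lemma 8.** *Suppose that (A2) holds. Fix $\lambda\in\Lambda$ and $s>0$. If*

$$\|\zeta\|^2\ge2\Delta s\,g_{\alpha\beta}(x,\lambda),\quad\forall x\in\mathbb R^n,\ \zeta\in\partial_xg_{\alpha\beta}(x,\lambda),\tag{9}$$

*then $S_\lambda\ne\emptyset$ and*

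$$g_{\alpha\beta}(x,\lambda)\ge\frac{\Delta s}2\operatorname{dist}^2(x,S_\lambda),\quad\forall x\in\mathbb R^n.\tag{10}$$

*Proof.* Write $g=g_{\alpha\beta}(\cdot,\lambda)$, and fix $x$ and $0<\kappa<\sqrt{\Delta s/2}$. The coercive function $\sqrt g+\kappa\|\cdot-x\|$ has a minimizer $y$, and $\kappa\|y-x\|\le\sqrt{g(x)}$.

If $g(y)>0$, Fermat's rule gives $\zeta\in\partial g(y)$ with $\|\zeta\|\le2\kappa\sqrt{g(y)}$, contrary to (9). So $y\in S_\lambda$ by Lemma 2. Letting $\kappa\uparrow\sqrt{\Delta s/2}$ proves (10). □

**Theorem 1.** *Suppose that (A2) holds. Fix $\lambda\in\Lambda$ and $s\in(0,1]$, and let $w(x)$ be given by (5) with $p=f_\lambda(x)$. If $(w(x),Jf_\lambda(x)^\top w(x))$ is $s$-admissible wherever $f_\lambda$ is differentiable, then (9) and (10) hold.*

*In particular, they hold with $s=s(\mu,L)$ if $0<\mu\le L$, the mapping $f_\lambda$ is $L$-Lipschitz, and*

$$w(x)^\top Jf_\lambda(x)w(x)\ge\mu\|w(x)\|^2\tag{11}$$

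*at all points of differentiability.*

*Proof.* Let $x\in\mathbb R^n$ and $A\in\partial f_\lambda(x)$. We claim that $(w(x),A^\top w(x))$ is $s$-admissible. This is trivial if $w(x)=0$. Otherwise it follows from the definition of $\partial f_\lambda$, the continuity of $w(\cdot)$ and Lemma 5(i).

Lemmas 3(ii) and 7 now give (9), and Lemma 8 gives (10). The last assertion follows from Lemma 5(iii). □

**Remark 1.** Condition (11) is the restricted strong monotonicity of Li–Meng–Yang [14]. Theorem 1 supplies the best constants for $L$-Lipschitz mappings in their class. Indeed, for $n\ge2$ the example in Corollary 2(i) satisfies (11) and shows that $s(\mu,L)$ cannot be increased in (10). By Lemma 8, it cannot be increased in (9) either.

## 4 EV formulation and its best global error bound

### 4.1 Characterization of uniform error bounds

**Theorem 2.** *For $s\in(0,1]$, the following statements are equivalent.*

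(i) *For every feasible set $K$, every shift $q$ and all $(x,\lambda)\in\mathbb R^n\times\Lambda$,*

$$\operatorname{dist}\big(x,S(K,q)\big)\le\frac1{\sqrt s}\sqrt{\frac2{\beta-\alpha}}\sqrt{g^{K,q}_{\alpha\beta}(x,\lambda)}.\tag{12}$$

(ii) *Inequality (12) holds for all $q$ and $\lambda$ whenever $K$ is the convex hull of at most three points and $x\in K$.*

(iii) *The pair $(x-y,f_j(x)-f_j(y))$ is $s$-admissible for every $j$ and all $x,y\in\mathbb R^n$.*

*Under (A2), they are also equivalent to each of the following.*

(iv) *For every $j$ and every point $x$ at which $f_j$ is differentiable, there is $k\ge\beta$ with $\|Jf_j(x)-kI\|\le R_s(k)$.*

(v) *The function $g_{\alpha\beta}^{K,q}$ satisfies the PL inequality (9) for all $K$, $q$ and $\lambda$.*

*Proof.* Clearly (i) implies (ii).

(ii) ⇒ (iii). We proceed in two parts.

*Part 1. Each $f_j$ is strictly monotone.* Suppose that $(f_j(b)-f_j(a))^\top(b-a)\le0$ for some $a\ne b$, and put $e=(b-a)/\|b-a\|$. Then $e^\top f_j$ attains its maximum over $[a,b]$ at some point other than $b$. Replacing $a$ by that point, we may assume that the maximum is attained at $a$.

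Let $K=[a,b]$ and $\varepsilon>0$, and put

$$q_i=-\Big(\varepsilon+\max_Ke^\top f_i\Big)e,\qquad i=1,\dots,m .$$

Then $e^\top(f_i+q_i)<0$ on $K$ for all $i$, so $S(K,q)=\{b\}$. Let $\lambda$ be the $j$th vertex of $\Lambda$ and let $x=a$. Since $e^\top(f_j(a)+q_j)=-\varepsilon$ and $\max_K\ell_\beta\ge\ell_\beta(a)=0$, we get

$$g^{K,q}_{\alpha\beta}(a,\lambda)\le\max_{\tau\ge0}\Big(\varepsilon\tau-\frac\alpha2\tau^2\Big)=\frac{\varepsilon^2}{2\alpha}.$$

For small $\varepsilon$ this contradicts (12).

*Part 2. The increments are admissible.* Fix $j$ and $x\ne y$, and put $d=x-y$ and $v=f_j(x)-f_j(y)$. Let $K$ be the set from Lemma 4(ii), and let $q_i=-f_i(y)$ for all $i$. Then $y\in S(K,q)$.

For any other $x'\in K$, Part 1 gives $(y-x')^\top(f_i(x')+q_i)<0$ for all $i$. Hence $S(K,q)=\{y\}$. At the $j$th vertex $\lambda$ of $\Lambda$, inequality (12) reads

$$\frac{\Delta s}2\|d\|^2\le G_K(x,v)=\frac\Delta2\Psi(d,v).$$

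Thus $(d,v)$ is $s$-admissible.

(iii) ⇒ (i). By Lemma 5(i), all pairs $(x-y,f_\lambda(x)-f_\lambda(y))$ are $s$-admissible. By Lemma 5(ii), the mapping $f:=f_\lambda+\sum_j\lambda_jq_j$ is strongly monotone. So $\mathrm{VI}(K,f)$ has a solution $x^*$, and $x^*\in S(K,q)$. Lemma 4(i), with $y=x^*$ and $p^*=f(x^*)$, gives

$$g_{\alpha\beta}^{K,q}(x,\lambda)\ge\frac\Delta2\Psi\big(x-x^*,f_\lambda(x)-f_\lambda(x^*)\big)\ge\frac{\Delta s}2\|x-x^*\|^2.\tag{13}$$

Now assume (A2).

(iii) ⇒ (iv) and (v). Let $f_\lambda$ be differentiable at $x$. Passing to the limit in difference quotients and using Lemma 5(i), we find that $(d,Jf_\lambda(x)d)$ is $s$-admissible for all $d$. By Lemma 6, both $Jf_\lambda(x)$ and its transpose belong to $\mathcal M_s$. The vertices of $\Lambda$ give (iv). Theorem 1, applied to the shifted data, gives (v).

(iv) ⇒ (iii). Since $\mathcal M_s$ is closed and convex, it contains every $\partial f_j(z)$ and all convex combinations of their elements. Apply Lemma 3(i).

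(v) ⇒ (i). Apply Lemma 8 to the shifted data. □

Statement (i) cannot hold with $s>1$, because $G_{\{y\}}(x,p)=\frac\Delta2\|x-y\|^2$. Theorem 2 therefore identifies the best uniform constant for every family $f_1,\dots,f_m$.

**Corollary 1.** *The uniform bound (12) holds exactly for $0<s\le s^*$, where*

$$s^*:=\min_j\inf_{x\ne y}\frac{\Psi\big(x-y,f_j(x)-f_j(y)\big)}{\|x-y\|^2}.$$

*Under (A2), with the infimum taken over points of differentiability,*

$$s^*=\min_j\inf_x\sup_{k\ge\beta}\left\{1-\frac{\|Jf_j(x)-kI\|^2}{k^2-\alpha\beta}\right\}.\tag{14}$$

*With or without (A2), $s^*>0$ if and only if every $f_j$ is strongly monotone on $\mathbb R^n$ and there is $\eta\in(0,1]$ such that*

$$\big(f_j(x)-f_j(y)\big)^\top(x-y)\ge\eta\,\|f_j(x)-f_j(y)\|\,\|x-y\|,\quad\forall j,\ \forall x,y\in\mathbb R^n.\tag{15}$$

*Proof.* The two formulas restate (iii) and (iv), since the suprema are nonnegative and are attained when positive. If $s^*>0$, Lemma 5(ii) gives strong monotonicity and (15).

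Conversely, let $\mu$ be a common modulus. For an increment pair $(d,v)$ with $d\ne0$, put $a=v^\top d/\|d\|^2\ge\mu$. By (15), $\|v\|\le(a/\eta)\|d\|$. So the pair is $s(a,a/\eta)$-admissible, and (8) gives

$$s(a,a/\eta)\ge\min\left\{\big(\eta^{-2}+\alpha\beta\mu^{-2}\big)^{-1},\ \frac\mu\beta\right\}>0.\qquad\square$$

Condition (15) is known as $\delta$-monotonicity in the theory of quasiconformal mappings; see Kovalev [11]. For monotone functions of one variable it is automatic, which agrees with [16].

**Example 1.** Let $f(x)=x+\|x\|^2x$, which is not Lipschitz on $\mathbb R^n$. The average of its Jacobian over any segment is symmetric, with spectrum in $[a,3a]$ for some $a\ge1$. So $f$ is strongly monotone and satisfies (15) with $\eta=1/3$, and a uniform bound holds.

In contrast, the strongly monotone mapping $f(x)=(x_1+x_1^3,x_2)$ admits no uniform bound. For $y=0$ and $x=(\tau,\tau^2)$ with $\tau>0$, the left side of (15) is $\tau^2+2\tau^4$, while the right side is at least $\eta\tau^5$.

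### 4.2 Best constants for Lipschitz mappings

**Corollary 2.** *Let $X\supseteq K$ be convex. Suppose that $f_j$ is $\mu_j$-strongly monotone and $L_j$-Lipschitz on $X$, where $0<\mu_j\le L_j$.*

(i) *With $s=\min_js(\mu_j,L_j)$,*

$$\operatorname{dist}(x,S)\le\frac1{\sqrt s}\sqrt{\frac2{\beta-\alpha}}\sqrt{g_{\alpha\beta}(x,\lambda)},\quad\forall(x,\lambda)\in X\times\Lambda.\tag{16}$$

*For $n\ge2$ and any values of the parameters, equality holds for some linear mappings $f_j$, some compact $K$, some $\lambda$ and some $x\in K\setminus S$.*

(ii) *If $X=\mathbb R^n$ and the $f_j$ are gradients, then (16) holds with*

$$s=\min_j\left\{1-\frac{(k_j-\mu_j)^2}{k_j^2-\alpha\beta}\right\},\qquad k_j:=\max\left\{\beta,\frac{L_j+\mu_j}2,\frac{\alpha\beta}{\mu_j}\right\}.$$

*For $n\ge2$, no larger $s$ is valid for this class.*

*Proof.* (i) Let $x^*\in S_\lambda$, which exists by Lemma 1. By Lemma 5(i) and (iii), the pair $(x-x^*,f_\lambda(x)-f_\lambda(x^*))$ is $s$-admissible. Thus (13) holds with $q=0$.

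For equality, let $W$ be the rotation by $\pi/2$ in the first two coordinates, extended by zero. Put

$$f_j(x)=\mu_jx+\sqrt{L_j^2-\mu_j^2}\,Wx,$$

which is $\mu_j$-strongly monotone and $L_j$-Lipschitz. Choose $j$ with $s(\mu_j,L_j)=s$ and let $x=(1,0,\dots,0)$. Then $\Psi(x,f_j(x))=s$ by Lemma 5(iii). Take $K$ from Lemma 4(ii) with $y=0$ and $v=f_j(x)$. As in Part 2 above, $S=\{0\}$, and $g_{\alpha\beta}(x,\lambda)=\Delta s/2$ at the $j$th vertex $\lambda$.

(ii) Wherever it exists, $Jf_j$ is symmetric with spectrum in $[\mu_j,L_j]$. Hence

$$\|Jf_j(x)-kI\|\le\max\{L_j-k,\ k-\mu_j\},$$

with equality for the linear mapping $\operatorname{diag}(\mu_j,L_j,\dots,L_j)$. Divide the square of the right side by $k^2-\alpha\beta$. The quotient decreases for $\beta\le k\le(L_j+\mu_j)/2$. For larger $k$, its derivative has the sign of $\mu_jk-\alpha\beta$, and it tends to $1$. So its minimum on $[\beta,\infty)$ is attained at $k_j$ and is less than $1$. Both claims follow from (14), since shifted gradients are gradients. □

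**Remark 2.** By (8),

$$s(\mu,L)^{-1/2}\le\frac{\max\{\sqrt{L^2+\alpha\beta},\sqrt{\mu\beta}\}}{\mu}<\frac{L+\beta}\mu .$$

So (16) is always strictly stronger than (2), and the gain is unbounded. As $\beta\to\infty$ with the other parameters fixed, the full constant in (2) tends to infinity, while the one in (16) stays bounded. For gradients, which is the case of vector optimization, part (ii) gives $s^{-1/2}\sim\frac12\sqrt{L/\mu}$ as $L\to\infty$, in place of the order $L/\mu$.

In [5, Theorem 5] monotonicity is assumed on $K$, and the proof applies it to the pair $(x,x^*)$. That argument covers points $x\in K$, and all points if monotonicity holds on $\mathbb R^n$. Both cases are contained in Corollary 2. We now treat the remaining case.

**Theorem 3.** *Let each $f_j$ be $\mu$-strongly monotone on $K$ and $L$-Lipschitz on $\mathbb R^n$, where $0<\mu\le L$. Put $M:=L+\mu$, $T:=M^2+2\alpha M+\alpha\beta$ and*

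$$c:=\begin{cases}\dfrac{\Delta\mu^2}{2T},&T\ge\mu(M+\beta),\\[3mm]\dfrac{2\mu(M+\beta)-T-\mu^2}{2(2M+\beta)},&T<\mu(M+\beta).\end{cases}$$

*Then $c>0$ and $g_{\alpha\beta}(x,\lambda)\ge c\operatorname{dist}^2(x,S)$ on $\mathbb R^n\times\Lambda$. For every $n$ and $m$, no larger constant is valid for this class.*

*Proof.* Define

$$h(\tau):=\frac{2\mu(M+\beta)\tau-T\tau^2-\mu^2}{2(2M+\beta)},\qquad\phi(\rho,\tau):=(\tau-\rho)(\mu-M\rho)-\frac\alpha2\tau^2+\frac\beta2\rho^2 .$$

The maximum of $h$ on $[0,1]$ is attained at $\bar\tau=\min\{1,\mu(M+\beta)/T\}$ and equals $c$. It is positive: in the second case the numerator exceeds $\mu(M+\beta-\mu)$. Completing the square gives

$$\phi(\rho,\tau)=h(\tau)+\frac{2M+\beta}2\left(\rho-\frac{\mu+M\tau}{2M+\beta}\right)^2.\tag{17}$$

Let $x^*\in S_\lambda$, $p=f_\lambda(x)$ and $z=H_\beta$. Put $\rho=\|x-z\|$ and $l=\|z-x^*\|$. Since $z\in K$,

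$$p^\top(z-x^*)\ge f_\lambda(z)^\top(z-x^*)-L\rho l\ge\mu l^2-L\rho l .$$

By (6) with $y=x^*$,

$$g_{\alpha\beta}(x,\lambda)\ge\max_{t\in[0,1]}\Big\{tl(\mu l-L\rho)-\frac\alpha2(\rho+tl)^2+\frac\beta2\rho^2\Big\}.$$

As $\|x-x^*\|\le\rho+l$, it suffices to bound this maximum below by $c(\rho+l)^2$. By homogeneity we may assume $\rho+l=1$. The maximum is then $\max_{\tau\in[\rho,1]}\phi(\rho,\tau)$. If $\rho\le\bar\tau$, take $\tau=\bar\tau$ and use (17). Otherwise take $\tau=\rho$, which gives

$$\phi(\rho,\rho)=\frac\Delta2\rho^2\ge\frac\Delta2\bar\tau^2=\phi(\bar\tau,\bar\tau)\ge c.$$

For sharpness, let $n=1$, $\bar\rho=(\mu+M\bar\tau)/(2M+\beta)\in(0,1)$ and $\bar l=1-\bar\rho$. Take $K=[0,\bar l]$ and, for all $j$,

$$f_j(y)=\min\{\mu y,\ \mu\bar l-L(y-\bar l)\}.$$

Then $S=\{0\}$ and $f_j(1)=\mu-M\bar\rho$. Bounding $\max_K\ell_\beta$ below by $\ell_\beta(\bar l)$, we obtain

$$g_{\alpha\beta}(1,\lambda)\le\max_{\tau\in[\bar\rho,1]}\phi(\bar\rho,\tau).$$

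The function $\phi(\bar\rho,\cdot)$ is concave, and by (17) it has the same value and derivative as $h$ at $\bar\tau$. Its maximum on $[0,1]$ is therefore $c$, so $g_{\alpha\beta}(1,\lambda)\le c$. For $n>1$, place $K$ on the first coordinate axis and use the mappings $(f_j(x_1),0,\dots,0)$. □

**Remark 3.** If $\beta\le\mu$, then $c=\Delta\mu^2/(2T)$ and $T>(L+\beta)^2$. So the last example violates (2) at $x=1\notin K$. The violation persists if $f_j$ is replaced by a bounded, continuously differentiable, $L$-Lipschitz function that agrees with $f_j$ on $K$ and is close to it at $1$. Thus, when monotonicity is assumed only on $K$, the estimate of [5] must in general be restricted to $x\in K$.

## 5 UERM formulation and its global error bound

Chen–Zhang–Fukushima [3] related the EV and expected residual formulations of monotone stochastic linear complementarity problems. Lemma 4 gives a quantitative relation for the SVVI. Under (A3), put

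$$\sigma^2(x,\lambda):=\mathbb E\|F_\lambda(x,\xi)-f_\lambda(x)\|^2.$$

The objective $\theta$ is then finite, by Lemma 2 and the inequality $\|r_\alpha\|\le\operatorname{dist}(x,K)+\|p\|/\alpha$. No monotonicity of the individual realizations is assumed below.

**Theorem 4.** *Suppose that (A3) and statement (iii) of Theorem 2 hold. Let $\mu$ be a common strong monotonicity modulus of the $f_j$ on $\mathbb R^n$, and let $S_\lambda=\{x^*(\lambda)\}$. Then, for all $(x,\lambda)\in\mathbb R^n\times\Lambda$,*

$$\operatorname{dist}^2(x,S)\le\|x-x^*(\lambda)\|^2\le\frac{2\theta(x,\lambda)}{\Delta s}+\frac{\sigma(x,\lambda)}\mu\sqrt{\frac{2\theta(x,\lambda)}\Delta}.\tag{18}$$

*Proof.* Write $x^*=x^*(\lambda)$, $d=x-x^*$ and $v=f_\lambda(x)-f_\lambda(x^*)$. We may assume $d\ne0$. Apply Lemma 4(i) to each realization, with $y=x^*$ and $p^*=f_\lambda(x^*)$, and take expectations for fixed $k\ge\beta$. This gives

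$$\frac{2\theta}\Delta\ge\|d\|^2-\frac{\|v-kd\|^2+\sigma^2}{k^2-\alpha\beta}.$$

Put

$$\varepsilon=\frac{\sqrt{2\theta/\Delta}}{\|d\|},\qquad a=\frac{v^\top d}{\|d\|^2}\ge\mu,\qquad b=\frac{\|v\|^2}{\|d\|^2},\qquad\tilde\sigma=\frac\sigma{\|d\|}.$$

The preceding inequality becomes

$$2ka-\varepsilon^2k^2\le b+(1-\varepsilon^2)\alpha\beta+\tilde\sigma^2,\quad\forall k\ge\beta.\tag{19}$$

In particular $\varepsilon>0$. If $\varepsilon^2\ge s$, then (18) is immediate, so let $\varepsilon^2<s$.

The pair $(d,v)$ is $s$-admissible. By (7), some $k_0\ge\beta$ satisfies

$$b+(1-s)\alpha\beta\le2k_0a-sk_0^2.$$

Take $k=k_0+a(\varepsilon^{-2}-s^{-1})$ in (19) and add the two inequalities. Since $k-a/\varepsilon^2=k_0-a/s$, we obtain

$$a^2(\varepsilon^{-2}-s^{-1})+(s-\varepsilon^2)(k_0-a/s)^2\le(s-\varepsilon^2)\alpha\beta+\tilde\sigma^2 .$$

Drop the second term on the left and use $s\alpha\beta\le a^2$ from Lemma 5(ii). Then

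$$\tilde\sigma^2\varepsilon^2\ge a^2\Big(1-\frac{\varepsilon^2}s\Big)(1-\varepsilon^2)\ge a^2\Big(1-\frac{\varepsilon^2}s\Big)^2 .$$

Hence $1\le\varepsilon^2/s+\tilde\sigma\varepsilon/\mu$. Multiplying by $\|d\|^2$ proves (18). □

For deterministic data, (18) reduces to (12), so its first coefficient is sharp when $s=s^*$. The next example concerns the second term.

**Example 2.** Let $n=2$ and $\sigma>0$, let $\xi=\pm1$ with equal probabilities, and let $F_j(x,\xi)=\mu x+(0,\sigma\xi)$. For $D>0$, take

$$K=\{y:\sigma|y_2|\le\mu Dy_1\},\qquad x=(D,0).$$

Then $S=\{0\}$. With $p=(\mu D,\sigma\xi)$, the set $K$ lies in the half-plane $p^\top y\ge0$. For small $D$ and $\gamma\in\{\alpha,\beta\}$, the projection of $x-p/\gamma$ onto this half-plane is $x-(p^\top x)p/\|p\|^2$, which belongs to $K$. Hence this point equals both $H_\alpha$ and $H_\beta$, and

$$\sqrt{\frac{2\theta(x,\lambda)}\Delta}=\frac{\mu D^2}{\sqrt{\sigma^2+\mu^2D^2}}.$$

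As $D\to0$, the first term on the right of (18) is $O(D^4)$. The second is asymptotic to $D^2=\operatorname{dist}^2(x,S)$. So, in a bound independent of $K$, neither the coefficient $\sigma/\mu$ nor the exponent $1/2$ can be improved.

**Corollary 3.** *Under the assumptions of Theorem 4, suppose that $\max_\lambda\sigma(x,\lambda)=o(\|x\|^2)$ as $\|x\|\to\infty$. Then every level set of $\theta$ is bounded.*

*Proof.* Fix $y\in K$. Strong monotonicity and the VI for $x^*(\lambda)$ give $\mu\|y-x^*(\lambda)\|\le\|f_\lambda(y)\|$. So $x^*(\lambda)$ is bounded on $\Lambda$. On a level set, (18) yields $\|x-x^*(\lambda)\|^2\le C+o(\|x\|^2)$ for a constant $C$, which forces $x$ to be bounded. □

**Remark 4.** The corresponding result [5, Theorem 2] needs no monotonicity but requires $K$ to be compact. Corollary 3 allows unbounded $K$. It applies, for instance, when (A3) holds, the $F_j(\cdot,\xi)$ have square integrable Lipschitz constants, and their means are strongly monotone on $\mathbb R^n$.

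## 6 Concluding remarks

For continuous mean mappings, we have determined when the D-gap function of the EV formulation has a uniform global error bound, and with which constant. Triangles and segments already realize the worst case. For locally Lipschitz mean mappings, the same constant governs the PL inequality. Under finite variances, it also enters a bound for the UERM objective.

The necessity statements concern bounds that are uniform in $K$ and $q$. For a single feasible set, weaker hypotheses may suffice, as in Theorem 1. Two questions are left open here:

(i) What is the best constant when $K$ ranges only over boxes?

(ii) What is the analogue of Theorem 2 for the generalized D-gap functions of [18]?
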